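# Spurious fixed points in a viscosity regularization method and the faces of the unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive mapping and $A$ an $m$-accretive operator with $\operatorname{Fix}(S)\cap A^{-1}(0)\neq\emptyset$. A convergence theorem of Li and Zhao assumes that $\operatorname{Fix}(S(\mathrm{Id}+rA)^{-1})=\operatorname{Fix}(S)\cap A^{-1}(0)$ at the limiting step size $r$. We determine the possible sets of step sizes at which this identity fails, in every separable Banach space with the fixed point property, and so in every separable uniformly smooth space. If all faces of the unit ball are closed, the identity holds for every $r$ or for none. If some face is not closed, the possible sets are exactly the $F_\sigma$ subsets of $(0,\infty)$. As an application, in finite-dimensional smooth spaces the identity at one value of $r$ makes the method converge for all step sizes bounded away from $0$ and $\infty$.

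**Keywords:** Accretive operator, nonexpansive mapping, resolvent, face of the unit ball, viscosity method.

**2020 MSC:** 47H06, 47H09, 47J25, 46B20.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$ and normalized duality mapping $J$. A convex set $\Phi\subset B_E$ is a *face* if
$$a,b\in B_E,\quad 0<t<1,\quad ta+(1-t)b\in\Phi\quad\Longrightarrow\quad a,b\in\Phi .$$
Faces other than $B_E$ lie in the unit sphere, and $E$ is strictly convex exactly when each of them has at most one point. A face is the intersection of $B_E$ with its affine hull. Hence finite-dimensional faces are closed, and nested faces of the same finite dimension coincide. Infinite-dimensional faces need not be closed, even in a uniformly smooth space (Example 2.5).

We say that $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. Finite-dimensional spaces have this property, and so do uniformly smooth spaces [16]. According to the recent preprint [13], all reflexive spaces have it; no proof below uses that result.

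Let $A$ be an $m$-accretive operator on $E$. Its resolvents $J_r=(\mathrm{Id}+rA)^{-1}$, $r>0$, are nonexpansive mappings of $E$ into $C=\overline{D(A)}$, and $\operatorname{Fix}(J_r)=A^{-1}(0)$. Let $S:C\to C$ be nonexpansive, and put
$$T_r=SJ_r:E\to C,\qquad F=\operatorname{Fix}(S)\cap A^{-1}(0).$$
The set $F$ is closed. **We always assume that $F\neq\emptyset$.** Convexity of $C$ is assumed only where stated.

The viscosity method is due to Moudafi [12], and Xu [18] extended it to uniformly smooth spaces. Kim and Xu [10] studied an anchored resolvent iteration for zeros of $A$; see [9] for recent quantitative results on its viscosity version. Chang, Lee and Chan [5] used $T_r$, with a fixed $r$, to approximate a point of $F$. Li and Zhao [11] allowed the step size to vary and considered
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_n\big(\delta_nx_n+\lambda_nT_{r_n}x_n+\omega_nQ_Ce_n\big).\tag{1.1}$$
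Here $C$ is convex, $x_0\in C$, $g:C\to C$ is a contraction with constant $\alpha<1$, $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, and $\{e_n\}$ is bounded. The six control sequences lie in $(0,1)$. The conditions in [11] are:

- (a) $\alpha_n+\beta_n+\gamma_n=\delta_n+\lambda_n+\omega_n=1$;
- (b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (d) $\sum\omega_n<\infty$ and $\limsup\delta_n<1$;
- (e) $\delta_{n+1}-\delta_n\to0$ and $\lambda_{n+1}-\lambda_n\to0$;
- (f) $r_n\to r\in(0,\infty)$.

In a uniformly smooth space, their theorem gives strong convergence to a point of $F$ under the further hypothesis
$$\operatorname{Fix}(T_r)=F.\tag{1.2}$$
This hypothesis cannot be omitted. If $z\in\operatorname{Fix}(T_r)\setminus F$, then the choices $g\equiv z$, $x_0=e_n=z$ and $r_n=r$ give $x_n\equiv z$.

Hypothesis (1.2) involves a number $r$ that the user chooses. Can a bad choice be repaired by changing $r$? More precisely, which sets occur as
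$$\Sigma(S,A)=\{r>0:\operatorname{Fix}(T_r)\neq F\}\,?$$
We write $\mathcal B(E)$ for the family of all these sets, as $S$ and $A$ vary.

The closest earlier results concern strictly convex spaces. There, Bruck [3] showed that a convex combination, with positive weights, of nonexpansive mappings having a common fixed point has only common fixed points. Bruck and Reich [4] proved an analogue for compositions of strongly nonexpansive mappings. The same reasoning gives (1.2) in strictly convex spaces. Without strict convexity, Suzuki [15] approximated common fixed points of commuting families. We know of no earlier work on how (1.2) depends on $r$.

In this paper we show that the deciding property is whether all faces of $B_E$ are closed. We need four known results.

**Lemma 1.1** ([2]). *For $r,\lambda>0$ and $x\in E$,*
$$J_rx=J_\lambda\Big(\frac\lambda r x+\Big(1-\frac\lambda r\Big)J_rx\Big).$$
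*Consequently $\|J_\lambda x-J_rx\|\le|1-\lambda/r|\,\|x-J_rx\|$.*

The next lemma is Ekeland's principle for the function $\|x-\cdot\|$.

**Lemma 1.2** ([7]). *If $M\subset E$ is nonempty and closed and $x\in E$, there is $p\in M$ such that $\|x-q\|+\|q-p\|>\|x-p\|$ for all $q\in M\setminus\{p\}$.*

**Lemma 1.3** ([14, 18]). *Let $D$ be a closed convex subset of a uniformly smooth space, $T:D\to D$ a nonexpansive mapping with a fixed point, and $g:D\to D$ a contraction. There is a unique $z\in\operatorname{Fix}(T)$ such that $\langle g(z)-z,J(p-z)\rangle\le0$ for all $p\in\operatorname{Fix}(T)$.*

**Lemma 1.4** ([17]). *Suppose $0\le a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

We describe faces through the order of Alfsen and Effros [1]:
$$v\preceq x\quad\Longleftrightarrow\quad\|v\|+\|x-v\|=\|x\|.$$
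This relation is transitive and is preserved when both sides are multiplied by the same positive number. For $x\ne0$ put
$$I(x)=\{v:v\preceq x\},\qquad \Phi(x)=\{v:\|v\|=1,\ \varepsilon v\preceq x\text{ for some }\varepsilon>0\}.$$
The set $I(x)$ is closed and convex, and contains $0$ and $x$. A norm-one functional $f$ with $f(x)=\|x\|$ satisfies $f(v)=\|v\|$ on $I(x)$. For completeness we prove the following elementary facts.

**Lemma 1.5.** *Let $x\neq0$.*

1. *$\Phi(x)$ is the smallest face containing $x/\|x\|$. If $w\neq0$ and $\theta w\preceq x$ for some $\theta>0$, then $\Phi(w)\subset\Phi(x)$.*
2. *Let $T$ be nonexpansive on a set containing $0,x,v$, with $T0=0$ and $\|Tx\|=\|x\|$. If $v\preceq x$, then $Tv\preceq Tx$ and $\|Tv\|=\|v\|$.*
3. *If $\Phi(x)$ is closed, then $h\Phi(x)\subset I(x)$ for all sufficiently small $h>0$.*

*Proof.* (1) We may take $\|x\|=1$. The set $\Phi(x)$ is convex because $I(x)$ is convex and a norming functional of $x$ equals $1$ on $\Phi(x)$. If $v=ta+(1-t)b\in\Phi(x)$ with $a,b\in B_E$ and $0<t<1$, then $\|a\|=\|b\|=1$, $ta\preceq v$ and $(1-t)b\preceq v$. Thus $a,b\in\Phi(x)$, and $\Phi(x)$ is a face.

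For $v\in\Phi(x)$ we can write $x=\varepsilon v+(1-\varepsilon)v'$ with $0<\varepsilon<1$ and $\|v'\|=1$. So every face containing $x$ contains $v$. The last assertion follows from transitivity.

(2) Equality must hold throughout
$$\|Tx\|\le\|Tv\|+\|Tx-Tv\|\le\|v\|+\|x-v\|=\|x\|.$$

(3) It suffices to find one such $h$. If there is none, choose $v_k\in\Phi(x)$ with $4^{-k}v_k\not\preceq x$. The point $v=\sum_{k\ge1}2^{-k}v_k$ belongs to the closed convex set $\Phi(x)$, so $\varepsilon v\preceq x$ for some $\varepsilon>0$. Since $\|v\|=1$, we have $2^{-k}v_k\preceq v$. Hence $\varepsilon2^{-k}v_k\preceq x$, which is impossible once $2^{-k}\le\varepsilon$. $\square$

The next two lemmas contain the main ideas. The first transfers information from one step size to any other.

**Lemma 1.6.** *Suppose that $E$ has the fixed point property, all faces of $B_E$ are closed, and $0\in F$. Let $x\ne0$ and $r>0$ satisfy*
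$$\|T_rx\|=\|x\|,\qquad\Phi(T_rx)\subset\Phi(x).$$
*Then, for every $s>0$, the mapping $T_s$ has a fixed point $q\neq0$ with $q\preceq x$.*

*Proof.* Put $y=J_rx$. Since $\|x\|=\|Sy\|\le\|y\|\le\|x\|$, these norms are equal. Fix $0<\lambda<\min\{r,s\}$, and put $\theta=\lambda/r$ and $m=\theta x+(1-\theta)y$. Lemma 1.1 gives $J_\lambda m=y$, so
$$\|y\|\le\|m\|\le\theta\|x\|+(1-\theta)\|y\|=\|y\|.$$
It follows that $\theta x\preceq m$ and $(1-\theta)y\preceq m$. Hence $\Phi(x)\cup\Phi(y)\subset\Phi(m)$.

By Lemma 1.5(3), choose $h>0$ with $h\Phi(m)\subset I(m)$ and $h\Phi(x)\subset I(x)$. Applying Lemma 1.5(2) to $J_\lambda$ gives
$$J_\lambda w\preceq y,\qquad\|J_\lambda w\|=h\qquad\text{for all }w\in h\Phi(m).\tag{1.3}$$
In particular, $J_\lambda$ maps $h\Phi(m)$ into $h\Phi(y)\subset h\Phi(m)$.

Let $v\in h\Phi(x)$. By Lemma 1.1, $J_sv$ is the unique fixed point of the contraction
$$w\longmapsto J_\lambda\Big(\frac\lambda sv+\Big(1-\frac\lambda s\Big)w\Big).$$
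This contraction maps the closed convex set $h\Phi(m)$ into itself. Therefore $J_sv\in J_\lambda(h\Phi(m))$, and (1.3) gives $J_sv\preceq y$ and $\|J_sv\|=h$.

Now apply Lemma 1.5(2) to $S$. We obtain $T_sv\preceq Sy=T_rx$ and $\|T_sv\|=h$. Thus
$$T_s(h\Phi(x))\subset h\Phi(T_rx)\subset h\Phi(x).$$
The fixed point property yields a fixed point $q\in h\Phi(x)\subset I(x)$. $\square$

**Lemma 1.7.** *Suppose that some face of $B_E$ is not closed. Then there are a norm-one functional $f$ and nonzero vectors $u_1,u_2,\dots$ in the closed convex cone $K=\{v:f(v)=\|v\|\}$ such that $\sum\|u_k\|<\infty$ and*
$$\sup_k|b_k|\le1,\quad\sum_kb_ku_k\in K\qquad\Longrightarrow\qquad b_k>-1/k\ \text{ for every }k.\tag{1.4}$$

*Proof.* Let $\Phi$ be a face and let $w\in\overline\Phi\setminus\Phi$. Separating $\Phi$ from the open unit ball gives a norm-one functional $f$ equal to $1$ on $\overline\Phi$. For $x\in K$,
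$$v\preceq x\quad\Longleftrightarrow\quad v\in K\text{ and }x-v\in K.\tag{1.5}$$
Let $K_0\subset K$ be the convex cone of nonnegative multiples of points of $\Phi$. If $\sigma\in K_0$ and $c>0$, then $\sigma-cw\notin K$. Otherwise (1.5) would give $cw\preceq\sigma$, so that $\sigma\neq0$ and $w\in\Phi(\sigma)\subset\Phi$.

We choose $u_k\in K_0$ inductively so that
$$\|u_k\|=2^{-k}\min\{1,d_1,\dots,d_{k-1}\},\qquad d_k:=\operatorname{dist}\Big(\sum_{j<k}u_j-\frac{u_k}k,\ K\Big)>0.$$
This is possible because the distance is positive when $u_k$ is replaced by the positive multiple of $w$ with the prescribed norm. It stays positive when $w$ is replaced by a sufficiently close point of $\Phi$.

Suppose that $|b_j|\le1$ for all $j$, that $\sum b_ju_j\in K$, and that $b_k\le-1/k$ for some $k$. Adding the element $\sum_{j<k}(1-b_j)u_j+(-1/k-b_k)u_k$ of $K$, we get
$$\sum_{j<k}u_j-\frac{u_k}k+\sum_{j>k}b_ju_j\in K.$$
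Then $d_k\le\sum_{j>k}\|u_j\|\le2^{-k}d_k$, a contradiction. $\square$

## 2. Main results

**Theorem 2.1.** *Let $E$ be a real Banach space with the fixed point property.*

- (i) *If $E$ is strictly convex, then $\mathcal B(E)=\{\emptyset\}$.*
- (ii) *If $E$ is not strictly convex and all faces of $B_E$ are closed, then $\mathcal B(E)=\{\emptyset,(0,\infty)\}$.*
- (iii) *If some face of $B_E$ is not closed, then $\mathcal B(E)$ contains every $F_\sigma$ subset of $(0,\infty)$. If $E$ is also separable, $\mathcal B(E)$ contains no other sets.*

*Each of the sets listed is realized with $F=\{0\}$ and $A=\mathrm{Id}-U$, where $S,U:E\to E$ are nonexpansive.*

*Proof.* We begin with an observation used in all the constructions. If $U:E\to E$ is nonexpansive, then $A=\mathrm{Id}-U$ is $m$-accretive and each $J_s$ is a bijection of $E$. A point $x$ is fixed by $T_s$ exactly when $y=J_sx$ solves
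$$y=\frac{Sy+sUy}{1+s}.\tag{2.1}$$
In particular, $S=U=0$ realizes the empty set.

**Step 1. Proof of (i).** This case is known, and the argument is short. Let $x\in\operatorname{Fix}(T_r)$, $y=J_rx$ and $p\in F$. Since $x=Sy$ and $y=J_{r/2}(\frac{x+y}2)$, in any Banach space we have
$$\|x-p\|=\|y-p\|=\Big\|\frac{x+y}2-p\Big\|.\tag{2.2}$$
Strict convexity forces $x=y$, and hence $x\in F$.

**Step 2. Proof of (ii).** Let $r\in\Sigma(S,A)$ and $x\in\operatorname{Fix}(T_r)\setminus F$. Choose $p\in F$ by Lemma 1.2, and translate so that $p=0$. Then no nonzero $q\in F$ satisfies $q\preceq x$. Since $T_rx=x$, Lemma 1.6 gives, for every $s>0$, a nonzero $q\in\operatorname{Fix}(T_s)$ with $q\preceq x$. This point lies outside $F$. Hence $\Sigma(S,A)=(0,\infty)$.

It remains to realize $(0,\infty)$. As $E$ is not strictly convex, there are distinct unit vectors $a,b$ and a norm-one functional $f$ with $f(a)=f(b)=1$. Put $Sv=f(v)a$ and $Uv=f(v)b$. Then $F=\{0\}$, while $(a+sb)/(1+s)$ is a nonzero solution of (2.1) for every $s>0$.

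**Step 3. Realization of $F_\sigma$ sets.** Take $f$, $K$ and $\{u_k\}$ from Lemma 1.7. For $h\in\mathbb R$ define
$$t_k=\sum_{j\ge1}\|u_{k+2j}\|,\qquad c_k(h)=\min\Big\{1,\frac{(h-t_k)^+}{\|u_k\|}\Big\},$$
$$\xi_0(h)=\sum_{k\text{ even}}c_k(h)u_k,\qquad\xi_1(h)=\sum_{k\text{ odd}}c_k(h)u_k.$$
Let $\ell_0$ and $\ell_1$ be the sums of $\|u_k\|$ over even and odd $k$ respectively, and let $\ell=\min\{\ell_0,\ell_1\}$. The functions $c_k$ are nondecreasing and the norm is additive on $K$. Hence each $\xi_i:\mathbb R\to K$ is nonexpansive, and
$$\|\xi_i(h)\|=f(\xi_i(h))=\min\{h^+,\ell_i\}.$$
For each $h>0$ we have $c_k(h)=1$ for all large $k$.

For $s,h>0$ put
$$y_s(h)=\frac{\xi_0(h)+s\,\xi_1(h)}{1+s}\in K.$$
We claim that, for $s,t,h,h'>0$,
$$y_s(h)\preceq y_t(h')\quad\Longrightarrow\quad s=t.\tag{2.3}$$
By (1.5), the hypothesis gives $y_t(h')-y_s(h)\in K$. This difference has the form $\sum b_ku_k$ with $|b_k|\le1$, and for all large $k$,
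$$b_k=(-1)^k\Big(\frac1{1+t}-\frac1{1+s}\Big).$$
Thus (1.4) forces $s=t$.

Let $G\subset(0,\infty)$ be an $F_\sigma$ set, and write $G=\bigcup_{m\ge1}G_m$ with each $G_m$ compact. The set
$$Y=\{0\}\cup\{y_t(\ell/m):m\ge1,\ t\in G_m\}$$
is compact, because $y_t(h)$ is continuous in $t$ and $\|y_t(\ell/m)\|=\ell/m$. Define
$$\varphi(v)=\max_{w\in Y}\big(\|w\|-\|w-v\|\big).$$
The function $\varphi$ is $1$-Lipschitz and satisfies $\varphi(v)\le\|v\|$. Equality holds exactly when $v\preceq w$ for some $w\in Y$. Set
$$S=\xi_0\circ\varphi,\qquad U=\xi_1\circ f.$$
Both mappings are nonexpansive and fix $0$.

Suppose that $y\ne0$ solves (2.1), and put $h=\|y\|$. We have
$$\|Sy\|\le\varphi(y)^+\le h,\qquad\|Uy\|\le f(y)^+\le h,$$
and (2.1) forces equality throughout. Hence $\varphi(y)=f(y)=h$ and $y=y_s(h)$. Since $\varphi(y)=\|y\|>0$, there are $m$ and $t\in G_m$ with $y\preceq y_t(\ell/m)$. By (2.3), $s=t\in G$.

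Conversely, let $s\in G_m$ and $y=y_s(\ell/m)$. Then $y\in Y$, so $\varphi(y)=f(y)=\ell/m$, and $y$ is a nonzero solution of (2.1). Thus $\operatorname{Fix}(T_s)\neq\{0\}$ exactly when $s\in G$.

A nonzero $y\in F$ would solve (2.1) for every $s$. This would give $y=y_1(\|y\|)=y_2(\|y\|)$, contrary to (2.3). Therefore $F=\{0\}$ and $\Sigma(S,A)=G$.

**Step 4. No other sets occur when $E$ is separable.** Let $S$ and $A$ be arbitrary. Consider the countable family of closed balls $B=B(u,\delta)$, where $u$ belongs to a fixed countable dense set and $\delta$ is a positive rational with $2\delta<\operatorname{dist}(u,F)$. Their union is $E\setminus F$. So $\Sigma(S,A)$ is the union of the sets
$$\Sigma_B=\{r>0:\operatorname{Fix}(T_r)\cap B\neq\emptyset\}.$$
It suffices to show that the closure of each $\Sigma_B$ in $(0,\infty)$ is contained in $\Sigma(S,A)$.

Let $s_n\to r>0$ and $z_n\in\operatorname{Fix}(T_{s_n})\cap B$. By Lemma 1.1,
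$$\|z_n-T_rz_n\|\le|1-s_n/r|\,\|z_n-J_rz_n\|\to0.$$
Consequently the closed convex set $\{v:\limsup_n\|v-z_n\|\le\delta\}$ is $T_r$-invariant. It contains $u$ and lies in $B(u,2\delta)$, which misses $F$. By the fixed point property it contains a fixed point of $T_r$. Thus $r\in\Sigma(S,A)$. $\square$

In smooth spaces, the conclusion "every $r$ or none" can also come from the operators instead of the faces. Call $T:E\to E$ *analytic along lines* if $t\mapsto f(T(v+tw))$ is real analytic on $\mathbb R$ for all $v,w\in E$ and $f\in E^*$. Affine mappings are examples.

**Theorem 2.2.** *Let $E$ be smooth and have the fixed point property. Suppose that $C=E$ and that $S$ and all the resolvents $J_r$ are analytic along lines. Then $\Sigma(S,A)$ is either empty or $(0,\infty)$.*

*Proof.* Let $x\in\operatorname{Fix}(T_r)\setminus F$ and $y=J_rx$. For $p\in F$ put $\rho_p=\|x-p\|>0$. By (2.2), there is a norm-one functional $f_p$ with $f_p(x-p)=f_p(y-p)=\rho_p$.

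Fix $p$, and translate for the moment so that $p=0$. For $0\le t\le1$, Lemma 1.5(2) gives $S(ty)\preceq x$ and $\|S(ty)\|=t\rho_p$. Hence $f_p(S(ty))=t\rho_p$. By analyticity this holds for all real $t$.

We now use the limiting argument from Figiel's work on isometries [8]. For $v\in E$ and $t>0$,
$$t\rho_p-\|ty-v\|\le f_p(Sv)\le\|ty+v\|-t\rho_p.$$
By smoothness, both bounds tend to $f_p(v)$ as $t\to\infty$. So $f_p\circ S=f_p$. Interchanging $x$ and $y$, the same argument gives $f_p\circ J_r=f_p$. Thus $f_p$ vanishes on the range of $A$, and $f_p\circ T_s=f_p$ for every $s>0$. This identity is unaffected by the translation.

It follows that the bounded closed convex set
$$\{v:\|v-p\|\le\rho_p\text{ and }f_p(v-p)=\rho_p\text{ for all }p\in F\}$$
is invariant under every $T_s$. It contains $x$ and misses $F$. Hence every $T_s$ has a fixed point outside $F$. $\square$

We give two further consequences of the method. The first removes conditions (e) and (f) in finite dimensions.

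**Corollary 2.3.** *Let $E$ be finite-dimensional and smooth, and let $C$ be convex. Suppose that $\operatorname{Fix}(T_s)=F$ for one $s>0$. Let $\{x_n\}$ be given by (1.1), where (a)–(d) hold and $0<\inf r_n\le\sup r_n<\infty$. Then $\{x_n\}$ converges to the unique $z\in F$ such that*
$$\langle g(z)-z,J(p-z)\rangle\le0\qquad\text{for all }p\in F.$$

*Proof.* The space is uniformly smooth, so Lemma 1.3, applied to $T_s|_C$, provides $z$. For every $p\in F$,
$$\|x_{n+1}-p-\alpha_n(g(p)-p)\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-p\|+\omega_n\|e_n-p\|.\tag{2.4}$$
Hence
$$\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\frac{\|g(p)-p\|}{1-\alpha}\Big\}+\omega_n\|e_n-p\|,$$
and $\{x_n\}$ is bounded. Put $\tau_n=\gamma_n\lambda_n$. By (a)–(d), all cluster points of $\{\tau_n\}$ lie in $(0,1)$, and
$$x_{n+1}-(1-\tau_n)x_n-\tau_nT_{r_n}x_n\to0.$$

Suppose that $d=\limsup\operatorname{dist}(x_n,F)>0$, and let $N=\dim E$. Choose $n_k\to\infty$ such that $\operatorname{dist}(x_{n_k+N},F)\to d$ and, for $0\le j\le N$,
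$$x_{n_k+j}\to v_j,\qquad\tau_{n_k+j}\to\sigma_j\in(0,1),\qquad r_{n_k+j}\to s_j\in(0,\infty).$$
By Lemma 1.1,
$$v_{j+1}=(1-\sigma_j)v_j+\sigma_jT_{s_j}v_j\qquad(0\le j<N).$$
So the distance from $v_j$ to each point of $F$ is nonincreasing in $j$. Since $\operatorname{dist}(v_0,F)\le d=\operatorname{dist}(v_N,F)$, every $v_j$ is at distance $d$ from $F$.

Translate a point of $F$ nearest to $v_0$ to the origin. Then $\|v_j\|=d$ for all $j$. The recursion and Lemma 1.5(1) give
$$\|T_{s_j}v_j\|=d,\qquad\Phi(v_j)\cup\Phi(T_{s_j}v_j)\subset\Phi(v_{j+1})\qquad(0\le j<N).$$
The $N+1$ nested faces $\Phi(v_j)$ have dimensions between $0$ and $N-1$. Hence $\Phi(v_j)=\Phi(v_{j+1})$ for some $j<N$. Lemma 1.6, with $x=v_j$ and $r=s_j$, gives a nonzero $q\in\operatorname{Fix}(T_s)=F$ with $q\preceq v_j$. Then $\|v_j-q\|<d$, a contradiction.

Thus all cluster points of $\{x_n\}$ lie in $F$. Since $J$ is continuous,
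$$\limsup_n\langle g(z)-z,J(x_{n+1}-z)\rangle\le0.$$
Use (2.4) with $p=z$, together with $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$. For some constant $M$,
$$\|x_{n+1}-z\|^2\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-z\|^2+2\alpha_n\langle g(z)-z,J(x_{n+1}-z)\rangle+M\omega_n.$$
Lemma 1.4 completes the proof. $\square$

The second consequence describes what remains of Bruck's lemma on convex combinations [3] without strict convexity.

**Corollary 2.4.** *Let $E$ have the fixed point property.*

- (i) *Suppose that all faces of $B_E$ are closed. Let $\{S_i\}$ be a finite or countable family of nonexpansive self-mappings of a closed convex set $D$, with $M=\bigcap_i\operatorname{Fix}(S_i)\neq\emptyset$. If $\operatorname{Fix}(\sum\mu_iS_i)=M$ for one choice of positive weights $\mu_i$ with sum $1$, then this holds for every such choice.*
- (ii) *Suppose that some face is not closed, and let $G\subset(0,1)$ be an $F_\sigma$ set. There are nonexpansive $S,U:E\to E$ whose only common fixed point is $0$, such that $(1-\mu)S+\mu U$, $0<\mu<1$, has a nonzero fixed point exactly when $\mu\in G$.*

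*Proof.* (i) Suppose that $x=\sum\nu_iS_ix\notin M$ for some positive weights $\nu_i$ with sum $1$. By Lemma 1.2 and a translation, we may assume that $M\cap I(x)=\{0\}$. From $\|x\|\le\sum\nu_i\|S_ix\|\le\|x\|$ we get $\|S_ix\|=\|x\|$ and $\nu_iS_ix\preceq x$.

Choose $h>0$ with $h\Phi(x)\subset I(x)$. The bounded closed convex set $D\cap h\Phi(x)$ contains $hx/\|x\|$ and misses $M$. By Lemma 1.5 it is invariant under each $S_i$. It therefore contains a fixed point of $\sum\mu_iS_i$, a contradiction.

(ii) Apply Step 3 of the proof of Theorem 2.1 with $\mu=s/(1+s)$. $\square$

**Example 2.5.** All three cases of Theorem 2.1 occur among uniformly smooth renormings of $\ell_2$. Denote the standard basis by $\mathbf e_0,\mathbf e_1,\dots$. For a symmetric compact convex set $D$, take $B_{\ell_2}+D$ as the unit ball. The dual norm $\|f\|_2+\max_Df$ is the sum of a Hilbert norm and a continuous seminorm, so it is uniformly convex. The new norm is therefore uniformly smooth.

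The choice $D=\{0\}$ gives case (i). If $D=[-\mathbf e_1,\mathbf e_1]$, the sphere contains segments and all proper faces have dimension at most one, which gives case (ii). If
$$D=\{v:v_0=0,\ |v_n|\le2^{-n}\text{ for }n\ge1\},$$
then $\mathbf e_0+D$ is a face. Its points with $v_n=2^{-n}$ for all large $n$ form a smaller face that is dense in it. This gives case (iii); call this space $X$.

Separability is needed in the last assertion of case (iii). Let $E$ be the $\ell_2$-sum of copies of $X$ indexed by $t\in(0,\infty)$. It is uniformly smooth by Day's theorem [6] and duality. Given any $G\subset(0,\infty)$, choose on the $t$-th copy the mappings $S_t,U_t$ of Step 3 for the set $G\cap\{t\}$. Acting coordinatewise, they define nonexpansive mappings $S,U$ on $E$ with $F=\{0\}$ and $\Sigma(S,\mathrm{Id}-U)=G$. So for this space $\mathcal B(E)$ consists of all subsets of $(0,\infty)$.

**Remark 2.6.** In a uniformly smooth space whose faces are all closed, hypothesis (1.2) is a property of the pair $(S,A)$, and changing $r$ cannot repair it. On the space $X$ the behaviour is very different. There is a pair for which (1.2) holds exactly at the irrational step sizes, and another for which it holds only at $r=1$. The first pair also shows that Corollary 2.3 does not extend to all uniformly smooth spaces. Li and Zhao [11, Remark 2.4] point to (f) as a strong restriction. Corollary 2.3 relaxes it in finite dimensions; we make no claim here about relaxing it in infinite-dimensional spaces with closed faces.
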